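# Interim stability needs polynomially many interviews per agent in worst-case markets with lopsided shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching is *interim stable* if no two agents would rather be together, judging by their interview if they had one and by their first impressions otherwise. In random markets, polylogarithmically many interviews per agent are known to suffice. We show that this fails for arbitrary pre-interview utilities.

We take the interview shocks to be i.i.d., bounded and *lopsided*, meaning that large disappointments are separated by a gap from all other outcomes. A fair coin on $\{0,-1\}$ and the mean-zero law on $\{1,-2\}$ qualify, while symmetric laws do not. For a small absolute constant $c>0$, we construct markets with $n$ agents in which any procedure that conducts at most $n^{1+c}$ interviews leaves $\sqrt n$ disjoint blocking pairs with high probability. The procedure may know all pre-interview utilities, schedule interviews one at a time, and use unlimited computation. In hindsight, two interviews per applicant suffice in the same markets. Under the same shocks, a budget of $d$ interviews per agent can leave a $d^{-O(1)}$ fraction of the agents in disjoint blocking pairs.

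## 1 Introduction

In markets such as the medical residency match, participants form first impressions from applications, revise them in interviews, and submit rankings to a clearinghouse. Interviews are expensive, so few pairs can meet. Interim stability tests whether the right pairs have met. It asks that no two agents prefer each other to their partners, where a pair that never met relies on first impressions.

Recent work gives an optimistic picture. Allman, Ashlagi, Saberi and Yu (2025) reach interim stability in single-tiered random markets with one round of $O(\log^2 n)$ signals per applicant. Ashlagi, Chen, Roghani and Saberi (2025) use $O(\log^2 n)$ adaptive interviews per agent when first impressions are common values and shocks are symmetric. Babaioff, Gil and Romm (2026) need about two per agent on average when agents are ex ante indifferent. Each result relies on special structure in the first impressions. Allman et al. name richer heterogeneity and repeated rounds as directions for further work.

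One might hope that no structure is needed. A scheduler who knows the first impressions can compute a stable matching for them, interview its pairs, and then repair the damage. This paper asks whether any procedure, given as many rounds as it likes, can finish with few interviews in every market. For lopsided shocks, the answer is no.

### 1.1 Model overview

There are $n$ agents, divided into applicants and firms. Pre-interview utilities are arbitrary and known to the scheduler. An interview reveals an independent additive shock for each of its two participants. The scheduler picks each interview after seeing all earlier results, and finally matches pairs that have met. Any signaling mechanism, with any number of rounds, can be simulated by such a scheduler.

### 1.2 Contributions

**Theorem (Informal).** *Fix a bounded lopsided law for the i.i.d. shocks (Assumption 1). There are absolute constants $c,C>0$ such that the following hold for large $n$.*

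- *(Perfect interim stability.) In some market, every procedure needs more than $n^{c}$ interviews per agent on average, although two interviews per applicant suffice in hindsight.*
- *(Almost interim stability.) For each large fixed $d$ there is a market in which, after any $dn$ interviews, at least $n/d^{C}$ agents must be removed from the returned matching with high probability.*

The theorem of Allman et al. for balanced random markets covers every such shock law. The jump from polylogarithmic to polynomial is therefore caused by the pre-interview utilities alone.

The proof gives a very small $c$, which we have not optimized. It does not cover i.i.d. symmetric shocks. It does cover symmetric shocks whose scale depends on the pair (Remark 3).

The main technical step builds a market around a Boolean function that is much harder to evaluate than to certify. The size of the market is proportional to the size of a certificate, yet every stable matching reveals the value of the function.

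### 1.3 Literature review

**Interviews and interim stability.** The three papers above are the closest to ours. Ashlagi et al. note a logarithmic lower bound on interviews per agent, and Babaioff et al. prove that an average below two is not always enough. We know of no earlier lower bound for adaptive procedures in this model beyond $n\operatorname{polylog} n$. Rastegari et al. (2013) and Drummond and Boutilier (2014) study interview minimization with partially known rankings.

**Queries in matching markets.** Finding a stable matching with unknown preferences takes $\Omega(n^2)$ queries or bits of communication (Ng and Hirschberg, 1990; Gonczarowski et al., 2019). In those models even verifying a matching is that expensive. In our markets verification takes $n$ interviews, so a different argument is needed. In stochastic maximum matching, a constant number of queries per vertex gives a $(1-\varepsilon)$-approximation in every graph (Behnezhad et al., 2020; Behnezhad, 2026).

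**Networks and decision trees.** We use three ideas from elsewhere. The view of stable matchings as fixed points of networks that cannot copy a wire comes from Mayr and Subramanian (1992) and Subramanian (1994). Iterating a small function to separate decision trees from subcube partitions follows Savický (2002) and Kothari et al. (2015), and our small function is built on a standard partition of $\{0,1\}^3$ into five subcubes. Lemma 5 is a direct product argument in the style of Nisan, Rudich and Saks (1999) and Drucker (2012).

### 1.4 Notation and paper organization

We write $[r]=\{1,\dots,r\}$, $\oplus$ for addition modulo 2, and $\operatorname{dist}(u,S)$ for the distance from a number $u$ to a set $S$. Section 2 gives the model and Section 3 the results. Section 4 sketches the proof and Section 5 concludes. The appendices contain the full proofs.

## 2 Model setup and key concepts

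We use the model of Allman et al. with fixed pre-interview utilities. The applicants are $\mathcal A$, the firms are $\mathcal J$, and $n=|\mathcal A|+|\mathcal J|$. The market is *balanced* if $|\mathcal A|=|\mathcal J|$.

Agent $i$ has a pre-interview utility $U^B_{i,i'}\in\mathbb R$ for each agent $i'$ on the other side. Its post-interview utility is $U^A_{i,i'}=U^B_{i,i'}+A_{i,i'}$. Everyone prefers any partner to being unmatched.

**Assumption 1 (Lopsided shocks).** The shocks are i.i.d. copies of a bounded random variable $A$ with $\mathbb P\{A\ge0\}>0$. Let $M\ge0$ be the largest point of its support. There is $\mu>M$ such that $\mathbb P\{A<-\mu\}>0$ and the support does not meet $[-\mu,\,M-\mu]$.

Examples include:

- a fair coin on $\{0,-1\}$, with $\mu=1/2$;
- the mean-zero law on $\{1,-2\}$, with $\mu=3/2$;
- uniform noise on $[-1,1]$, replaced by $-3$ with any probability in $(0,1)$, with $\mu=5/2$.

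**Definition 1 (Procedure).** A procedure knows $U^B$ and the law of $A$. It selects applicant–firm pairs one at a time, possibly at random, and observes both shocks of each selected pair. The selected pairs form the *interview graph* $H$. The procedure returns a matching $\Phi\subseteq H$.

An agent's *interim utility* for a partner is its post-interview utility if the pair is in $H$, and its pre-interview utility otherwise.

**Definition 2 (Interim stability).** An applicant and a firm form an *interim blocking pair* if both strictly prefer each other to their outcomes in $\Phi$ under interim utilities. The matching is *perfect interim stable* if there is no such pair.

Removing agents never improves the outcome of those who remain. So if $\Phi$ has $r$ vertex-disjoint interim blocking pairs, at least $r$ agents must be removed to make it perfect interim stable. Allman et al. call a stable matching on $H$ *almost interim stable* if $o(n)$ removals suffice.

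## 3 Main results and discussions

### 3.1 Perfect interim stability

**Theorem 1 (Polynomially many interviews are necessary).** *There is an absolute constant $c>0$ with the following property. Fix a shock law satisfying Assumption 1. For every sufficiently large even $n$, there is a balanced market with $n$ agents such that:*

1. *every procedure that conducts at most $n^{1+c}$ interviews leaves at least $\sqrt n$ disjoint interim blocking pairs, with probability at least $1-3e^{-\sqrt n}$;*
2. *almost surely, some interview graph with at most two interviews per applicant contains a perfect interim stable matching.*

**Remark 1.** Suppose a procedure reaches perfect interim stability in this market with probability at least $1/2$. Applying the theorem to its truncation shows that it exceeds $n^{1+c}$ interviews with probability at least $1/2-o(1)$. Its expected number of interviews is therefore $\Omega(n^{1+c})$.

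**Remark 2.** Interviews change very little in these markets. They never change a firm's ranking. An applicant's ranking contains disjoint pairs of adjacent firms, which we call *close pairs*, and interviews can only swap the two members of a close pair.

### 3.2 Almost interim stability

Theorem 1 comes from a trade-off that holds for a range of budgets.

**Theorem 2 (Instability decays at most polynomially).** *There is an absolute constant $C$ with the following property. Fix a shock law satisfying Assumption 1. For every sufficiently large $d$ and every even $n\ge d^C$, there is a balanced market with $n$ agents in which every procedure that conducts at most $dn$ interviews leaves at least $n/d^C$ disjoint interim blocking pairs, with probability at least $1-3e^{-n/d^C}$.*

Thus, for these shocks, guaranteeing that at most $\varepsilon n$ agents need to be removed requires $\varepsilon^{-\Omega(1)}$ interviews per agent. This does not rule out almost interim stability with $d=\omega(1)$. It limits how fast the removed fraction can vanish.

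### 3.3 Symmetric shocks

**Remark 3.** Both theorems also hold for independent shocks $A_{i,i'}=\pm\sigma_{i,i'}$ with fair signs, if the scales $\sigma_{i,i'}\in\{0,2\}$ are chosen as part of the market.

With i.i.d. symmetric shocks, a pleasant surprise at one firm can exceed the first impression of a slightly better firm. The procedure can then influence the comparison by choosing whom to interview. Our argument needs these comparisons to be outside its control.

The proofs of Theorems 1 and 2 and Remark 3 are in Appendix E.

## 4 Proof sketch using counter networks

The true order of each close pair is an independent coin. By the rural hospitals theorem, all stable matchings agree on whether a given applicant is matched. This is a Boolean function of the coins, and a successful procedure must evaluate it. We design the market so that evaluating it takes many more queries than there are agents.

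**Storing many bits in the same agents.** A *pool* of agents stores a chain of bits, one for each segment of their lists. Each bit depends on as many coins as the pool has agents, up to a constant factor. Applicants prefer early segments and firms prefer late ones. If the whole pool is matched within one segment, only that segment's bit is *live*. Earlier bits are *spent*, because the firms have better partners. Later bits are *idle*, because the applicants do. We want to force the procedure to read many bits from each pool.

**A function with no safe first query.** Define

$$
\psi(x,x',y,y',z,z')=
\begin{cases}
0 & \text{if } x=y=z=0,\\
1 & \text{if } x=y=z=1,\\
x' & \text{if } y=0,\ z=1,\\
y' & \text{if } z=0,\ x=1,\\
z' & \text{if } x=0,\ y=1.
\end{cases}
\tag{1}
$$

Exactly one case applies. Each case uses one variable from each of $\{x,x'\}$, $\{y,y'\}$ and $\{z,z'\}$, so three pools can hold all six variables. Yet every way of evaluating $\psi$ sometimes takes four queries.

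We take the parity of $k$ copies of $\psi$ and compose it with itself $D$ times. This needs $(3k)^D$ pools, but costs as much as reading about $(3.001k)^D$ bits. The ratio is exponential in $D$, and so is the size of the market.

**Computing with rejection chains.** A rejection chain cannot split, so a bit carried by one applicant cannot be used twice. We therefore carry each bit on a bundle of applicants, and make the bundles wider toward the leaves of the composition. This is possible because a sum of many coins fluctuates by many units. The bundles are routed by *counters*, which are groups of identical firms.

The resulting network has cycles, but we never need to analyze how deferred acceptance runs on it. It is enough to exhibit one stable matching.

## 5 Conclusion

For lopsided shocks, no procedure reaches perfect interim stability with $n^{o(1)}$ interviews per agent in all markets. In our markets the final matching needs few interviews, and the cost lies in discovering which ones.

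Two questions remain. The worst-case exponent lies between $1+c$ and the trivial bound $2$, and we do not know its value. We also do not know whether a nearly linear number of interviews suffices in every market when shocks are i.i.d. and symmetric.

## Appendix A. Preliminary facts

**Lemma 1 (Gale and Shapley, 1962; Gale and Sotomayor, 1985).** *A one-to-one two-sided market with strict, possibly incomplete lists has a stable matching. The same agents are matched in all its stable matchings.*

**Lemma 2 (Hoeffding, 1963).** *A sum of $r$ independent indicators exceeds its mean by at least $\tau>0$ with probability at most $e^{-2\tau^2/r}$. The same bound holds for falling below the mean.*

**Lemma 3.** *If $Y\sim\operatorname{Binom}(r,\rho)$ and $m\ge1$ is an integer, then each residue of $Y$ modulo $2m$ has probability within $e^{-2\rho(1-\rho)r/m^2}$ of $1/(2m)$.*

*Proof.* For $\theta=\pi j/m$ with $1\le j<2m$, we have $\sin(\theta/2)\ge1/m$. Hence

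$$
|\mathbb E e^{\mathrm i\theta Y}|=\bigl(1-4\rho(1-\rho)\sin^2(\theta/2)\bigr)^{r/2}\le e^{-2\rho(1-\rho)r/m^2}.
$$

Fourier inversion on $\mathbb Z_{2m}$ gives the claim. ∎

## Appendix B. Analysis of the hard function

### B.1 One level of composition

**Lemma 4.** *No assignment to at most two variables determines $\psi$. Moreover, there is a rule that prescribes an answer to each of three successive queries to distinct variables, such that these three answers do not determine $\psi$.*

*Proof.* Call the last three cases of (1) *columns*. In each column, $\psi$ equals that column's primed variable. Fix the values of two variables.

- If both are primed, the first two cases of (1) give different values.
- If neither is primed, set the third unprimed variable so that $x,y,z$ are not all equal. This gives a column whose primed variable is free.
- If exactly one is primed, the value of the unprimed one is compatible with two columns. At least one of their primed variables is free.

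For the rule, answer 1 to primed variables and 0 to unprimed ones. The one exception is that if all three queries are unprimed, the third answer is 1. In that case we are in a column whose primed variable is free.

Otherwise some unprimed variable is free. Setting all free unprimed variables to 0 gives $\psi=0$. Changing one of them to 1, with all primed variables equal to 1, gives $\psi=1$. ∎

Fix $\gamma=10^{-3}$ and $\delta=10^{-5}$. A *strategy* is a deterministic adaptive sequence of queries to independent random bits, which we call coins.

**Definition 3.** Let $Q\ge1$ be an integer. A Boolean function $g$ of finitely many coins is *$Q$-hard* if, for every strategy with at most $Q$ queries, the final posterior $\mathbb P\{g=1\mid\text{answers}\}$ lies outside $[1/4,3/4]$ with probability at most $\delta$.

Consider $Q$-hard functions $g_1,\dots,g_r$ on disjoint blocks of coins, and a strategy that may query all blocks. Say that block $i$ *leaks* if the posterior of $g_i$ leaves $[1/4,3/4]$ while the block has received at most $Q$ queries.

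**Lemma 5.** *For every $S\subseteq[r]$, all blocks in $S$ leak with probability at most $\delta^{|S|}$.*

*Proof.* Let $p_i=1$ if block $i$ has already leaked. Otherwise let $p_i$ be the largest conditional probability that it will leak, over all ways to use what remains of its first $Q$ queries. Initially $p_i\le\delta$, since a strategy may stop at the moment of a leak. A query to block $i$ changes only $p_i$ and does not increase it in expectation. Thus $\prod_{i\in S}p_i$ is a nonnegative supermartingale, and it ends at 1 if all blocks in $S$ leak. ∎

**Lemma 6.** *There is an absolute constant $k$, a multiple of $1000$, with the following property. Take $6k$ functions that are $Q$-hard on disjoint blocks, divided into $k$ groups of six. Apply $\psi$ to each group and let $g$ be the parity of the results. Then $g$ is $(3+\gamma)kQ$-hard.*

*Proof.* Fix a strategy with at most $(3+\gamma)kQ$ queries. When a block that has not leaked is about to receive query number $Q+1$, we *open* it by revealing the value of its function. The *record* consists of all answers and all opened values. The strategy sees only the answers.

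Any partial record is an intersection of events that each concern one block. The blocks are therefore independent given the record. In particular, at each opening both values have conditional probability at least $1/4$.

Generate the record step by step from its conditional laws, using a fresh uniform variable at each step. For each group, reserve three independent uniform variables for its first three openings. Use them so that the opened value is the answer prescribed by Lemma 4 whenever the variable is at most $1/4$. Call a group *unlucky* if all three of its reserved variables are at most $1/4$. The number of unlucky groups is $V\sim\operatorname{Binom}(k,1/64)$.

Call a group *settled* if, at the end, its opened values determine its value of $\psi$. Let $U$ count the unsettled groups. By Lemma 4, a settled group has at least three openings, and a settled unlucky group has at least four. Each opening uses at least $Q$ queries, so

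$$
(3+\gamma)k\ \ge\ 3(k-U)+(V-U).
$$

If $V\ge k/100$, this gives $U\ge2\gamma k$. By Lemma 5, the probability that at least $\gamma k$ blocks leak is at most

$$
\binom{6k}{\gamma k}\delta^{\gamma k}\le(6e\delta/\gamma)^{\gamma k}\le e^{-\gamma k}.
$$

If $V\ge k/100$ and fewer than $\gamma k$ blocks leak, then at least $\gamma k$ unsettled groups contain no leaking block. In such a group, every unopened function has posterior in $[1/4,3/4]$. Both values of $\psi$ then have conditional probability at least $4^{-6}$. The groups are conditionally independent, so

$$
\mathbb E\,\bigl|\mathbb E[(-1)^g\mid\text{record}]\bigr|
\le(1-2\cdot4^{-6})^{\gamma k}+e^{-\gamma k}+\mathbb P\{V<k/100\}.
$$

Choose $k$ so that the right side is at most $\delta/2$. By Jensen's inequality, the bound still holds when we condition only on the answers. By Markov's inequality, $|\mathbb E[(-1)^g\mid\text{answers}]|>1/2$ with probability at most $\delta$. This is the required hardness. ∎

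### B.2 The full function

Fix $k$ from Lemma 6 and $\rho\in(0,1)$. Let $D$ be sufficiently large in terms of $\rho$, and put

$$
T=2^D,\qquad m=(48k)^D,\qquad w=m^2,\qquad L=m^3,\qquad W=wT,\qquad K=\lfloor\rho L\rfloor .
$$

In particular, $w\le K\le L-w$.

Take the complete rooted tree of depth $D$ in which each internal node has $6k$ children. They form $k$ groups, and the children in each group are named $x,x',y,y',z,z'$. Every node $v$ has a value $g_v\in\{0,1\}$. An internal node's value is obtained from its children's values as in Lemma 6.

Each leaf $\ell$ has its own $TL$ coins $\beta_{s,i}$, for $s\in\mathbb Z_T$ and $i\in[L]$. Each coin equals 1 with probability $\rho$. Define

$$
u_s=w-K+\sum_{i=1}^L\beta_{s,i},\qquad u=\sum_{s}u_s,\qquad g_\ell=\mathbf 1\{u\notin\mathcal Z\},
\tag{2}
$$

where $\mathcal Z$ is the set of integers congruent modulo $2m$ to one of $0,\dots,m-1$.

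The leaf is *clean* if $0\le u_s\le2w$ for all $s$, and $\operatorname{dist}(u,\mathcal Z)$ is either $0$ or at least $4^D$. Write $G$ for the value of the root.

**Lemma 7.** *The function $G$ is $Q_D$-hard for $Q_D=((3+\gamma)k)^D\,TL/2$. With probability at least $99/100$, all leaves are clean.*

*Proof.* Put $\xi=e^{-2\rho(1-\rho)m}$. After at most $TL/2$ queries to a leaf, at least $L=m^3$ of its coins are unread. By Lemma 3, the posterior of its value is within $m\xi\le1/4$ of $1/2$. So every leaf is $(TL/2)$-hard, and $D$ levels of Lemma 6 give the first claim.

There are $(6k)^DT\le m$ sums $u_s$ in total. By Lemma 2, each lies outside $[0,2w]$ with probability at most $2e^{-m/2}$. The distance condition excludes at most $2\cdot4^D$ residues modulo $2m$. By Lemma 3, some leaf is unclean with probability at most

$$
2me^{-m/2}+(6k)^D\cdot2\cdot4^D\Bigl(\frac1{2m}+\xi\Bigr)\le2me^{-m/2}+2^{-D}+2m\xi .
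$$

This tends to zero as $D$ grows. ∎

We also arrange the leaves into ordered *chains*, one for each pool. A leaf has one chain, consisting of itself. At an internal node, consider each group and each of its ordered pairs

$$
(x,x'),\qquad(y',y),\qquad(z,z').
\tag{3}
$$

Pair off the chains of the two children in any fixed way, and concatenate each pair of chains in the order shown. The root then has $(3k)^D$ chains of length $T$, and they partition the leaves.

## Appendix C. Analysis of counter networks

A *network* consists of counters joined by directed wires. The tail and head of a wire are different counters. A wire may lack a tail (an input) or a head (an output). Every counter has equally many incoming and outgoing wires, and its outgoing wires are numbered.

A *state* declares each wire on or off. The *load* of a counter is the number of its incoming wires that are on. The state is *consistent* at a counter of load $\lambda$ if exactly its first $\lambda$ outgoing wires are on. The all-off and all-on states are consistent at every counter.

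### C.1 Decoders

**Lemma 8.** *Let $h,S,q$ be positive integers and let $I=\{u\in\mathbb Z:0\le u\le h,\ 0\le S-u\le h\}$. Suppose $f:I\to\{0,\dots,q\}$ attains both $0$ and $q$, and changes by at most one between consecutive integers. Then there is an acyclic network, called a decoder, with:*

- *$h$ inputs of type 0 and $h$ inputs of type 1;*
- *two bundles of $q$ outputs, called rail 0 and rail 1;*
- *$2h-2q$ further outputs, called returns.*

*If $u\in I$ inputs of type 1 and $S-u$ inputs of type 0 are on, then its consistent state has $f(u)$ wires on in rail 1, $q-f(u)$ in rail 0, and $S-q$ among the returns.*

*Proof.* Use four counters $N_0,N_1,V_0,V_1$. Inputs of type $b$ enter $N_b$. Passing from $u$ to $u+1$ within $I$ turns off outgoing wire $S-u$ of $N_0$ and turns on outgoing wire $u+1$ of $N_1$. Different steps involve different wires. Direct these two wires, respectively:

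- to $V_0$ and $V_1$ if $f$ rises at this step;
- to $V_1$ and $V_0$ if $f$ falls;
- both to $V_0$ otherwise.

Direct all other outgoing wires of $N_0$ and $N_1$ to $V_0$.

The loads of $V_1$ and $V_0$ are now $C_1+f(u)$ and $C_0+q-f(u)$ for some constants $C_0,C_1$. Since $f$ attains $0$ and $q$, we have $C_b\ge0$, and $V_b$ has at least $C_b+q$ outgoing wires. Let rail $b$ be the outgoing wires $C_b+1,\dots,C_b+q$ of $V_b$, and let the rest be returns. The rails behave as claimed. In total $S$ outputs are on, so $S-q$ returns are on. ∎

### C.2 Modules

Give the root *width* 1. If a node has width $q$, give its children $x,z$ width $4q$, its children $y$ width $3q$, and its primed children width $q$. All widths are at most $4^D$.

We attach to each node $v$ of width $q$ a *module*. It has $2q$ inputs and two rails of $q$ outputs each. In a given state, $v$ is:

- *idle* if all wires of its module are off;
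- *spent* if all are on;
- *live* if exactly $q$ inputs are on, rail $g_v$ is entirely on, and the other rail is off.

For now, the module of a leaf is an empty box. A state is consistent there if the leaf is idle, live or spent. Appendix D fills in the box.

Let $v$ be an internal node of width $q$, and call $q$ wires a *unit*. Its module consists of its children's modules and three further parts.

**The decoder.** Apply Lemma 8 with $h=7kq$, $S=9kq$ and $f(u)=\operatorname{dist}(u,2q\mathbb Z)$. Its rails are the rails of $v$. In each group, rail $b$ of $y'$ enters the decoder's counter $N_b$, while rail $b$ of $x'$ and rail $b$ of $z'$ enter $N_{1-b}$.

**Three counters per group.** Numbers in parentheses count units.

| Counter | Incoming wires | Outgoing wires, in order |
|---|---|---|
| $Y$ | rail 0 of $x$ (4), rail 1 of $z$ (4) | $y'$ (1), $y$ (3), $X$ (2), $Z$ (2) |
| $X$ | rail 1 of $x$ (4), rail 0 of $y$ (3), $Y$ (2) | $N_1$ (4), $x$ (4), $x'$ (1) |
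| $Z$ | rail 0 of $z$ (4), rail 1 of $y$ (3), $Y$ (2) | $N_0$ (4), $z$ (4), $z'$ (1) |

**The bank.** This counter receives the 2 input units of $v$ and the decoder's $14k-2$ return units. Its first $9k$ outgoing units go to $x$ (4), $z$ (4) and $y'$ (1) in every group. Its last $5k$ units go to $y$ (3), $x'$ (1) and $z'$ (1) in every group.

With this wiring, each child receives twice its width in inputs, and each $N_b$ receives $7k$ units.

**Lemma 9.** *Fix the coins, a node $v$ of width $q$, and any $q$ of its inputs. Its module has a consistent state in which $v$ is live with these inputs on. Moreover, in this state each chain of $v$ consists of zero or more spent leaves, then one live leaf, then zero or more idle leaves.*

*Proof.* We use induction on the height of $v$. The claim is immediate for a leaf.

At an internal node, turn on the first $9k$ outgoing units of the bank. In each group, use the row below that agrees with the children's values. Children not listed in a row are idle. All numbers count units.

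| Values | Live | Spent | Loads of $Y,X,Z$ | Sent to $N_1$ | Sent to $N_0$ |
|---|---|---|---|---|---|
| $x=y=z=0$ | $x,y,z$ | $y'$ | $4,3,4$ | $4$ | $5$ |
| $x=y=z=1$ | $x,y,z$ | $y'$ | $4,4,3$ | $5$ | $4$ |
| $y=0,\ z=1$ | $x',y,z$ | $x,y'$ | $8,9,2$ | $6-x'$ | $3+x'$ |
| $z=0,\ x=1$ | $x,y',z$ | none | $0,4,4$ | $4+y'$ | $5-y'$ |
| $x=0,\ y=1$ | $x,y,z'$ | $y',z$ | $8,2,9$ | $4-z'$ | $5+z'$ |

In each row, the children's rails produce the stated loads by the wiring table. Conversely, these loads and the bank supply the right inputs to the children:

- If $X$ has load at most 4, then $x$ receives 4 units and $x'$ receives none. If its load is 9, they receive 8 and 1. The same holds for $Z,z,z'$.
- If $Y$ has load 0, then $y'$ receives 1 unit and $y$ receives none. If its load is at least 4, they receive 2 and 3.

So each idle child has no inputs on, each live child has half, and each spent child has all. Inside the children, use the all-off state, the inductive state and the all-on state, respectively.

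Every group sends 9 units to the decoder. The number it sends to $N_1$ has the parity of its value of $\psi$. The load $u$ of $N_1$ therefore satisfies $f(u)=qg_v$. By Lemma 8, rail $g_v$ is on, the other rail is off, and $9k-1$ return units are on. With the input unit, the bank has a load of $9k$ units, as required.

Finally, in every row each pair in (3) is either (live, idle) or (spent, live). The claim about chains follows by concatenation. ∎

## Appendix D. Analysis of the market

We now build a market $\mathcal M_D$ with strict incomplete lists that depend on the coins. An applicant lists a firm exactly when the firm lists that applicant.

### D.1 Construction

**Filling in the leaves.** A leaf of width $q$ gets a decoder with $h=S=2W$ and

$$
f(u)=\min\{q,\operatorname{dist}(u,\mathcal Z)\}.
$$

This function attains $0$ and $q$ on $[0,2W]$, since $q\le m/2$ and $W\ge m$. The decoder's rails are the leaf's rails.

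The leaf also gets a counter called its *feeder*, with $6W$ incoming wires. These are the leaf's $2q$ inputs, the decoder's $4W-2q$ returns, and $2W$ *relay* wires.

The feeder's first $4W$ outgoing wires are the inputs of the decoder, and we call them *probes*. Assign $2w$ probes of each type to each $s\in\mathbb Z_T$. Its last $2W$ outgoing wires are the relay wires of the next leaf in the chain. Relay wires into the first leaf have no tail, and those out of the last leaf have no head.

**Wires and seats.** A counter with $r$ outgoing wires becomes $r$ numbered firms, called its *seats*. Each wire becomes an applicant, except that we omit one of the root's two inputs.

- A wire lists the seats of its tail and then the seats of its head, each in numerical order.
- All seats of a counter have the same list. It contains the incoming wires in a fixed order, followed by the outgoing wires from last to first.

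**Pools.** Each chain of the root gets $T$ *teams* of applicants and $T$ *sites* of firms, indexed by $\mathbb Z_T$. A team has $L$ numbered *choosers*, $K-w$ *fillers* of type 0, and $L-K-w$ fillers of type 1. A site has $L$ numbered firms of each type 0 and 1.

The $t$-th leaf of the chain defines *phase* $t$, in which team $s$ visits site $s+t$. The lists are as follows.

- Choosers and fillers list the phases in increasing order.
- In phase $t$, chooser $i$ of team $s$ lists the two firms numbered $i$ at site $s+t$. They form a *close pair*. The chooser prefers the one whose type is the coin $\beta_{s,i}$ of the $t$-th leaf.
- In phase $t$, a filler of team $s$ lists all firms of its type at site $s+t$, in numerical order.
- A probe of the $t$-th leaf assigned to $s$ also lists the firms of its type at site $s+t$, in numerical order. They come between the seats of its tail and the seats of its head.
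- A site firm lists the phases in decreasing order. Within a phase it lists its chooser, then the fillers, then the probes. All firms use the same fixed order for fillers and probes.

Each team visits each site once, so no pair is listed twice. Let $a^*$ be the single wire in rail 1 of the root.

### D.2 Size and stable matchings

**Lemma 10.** *The market $\mathcal M_D$ has at most $n_D=5(3k)^DTL$ agents.*

*Proof.* Each of the $(3k)^D$ pools has at most $4TL$ agents.

The counters of a leaf have $14W$ outgoing wires. The counters added at an internal node of width $q\le W$ have $68kq$, and there are at most $(6k)^D/(5k)$ internal nodes. Including wires without a tail, there are at most $32W(6k)^D$ wires. There are no more seats than wires. Since $m\ge64T$, wires and seats together number at most

$$
64W(6k)^D=64m^2T^2(3k)^D\le(3k)^DTL .
$$
∎

**Lemma 11.** *Suppose all leaves are clean. In every stable matching of $\mathcal M_D$, the applicant $a^*$ is unmatched if and only if $G=1$.*

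*Proof.* By Lemma 1, it suffices to construct one such stable matching. Take the state of Lemma 9 at the root, with the omitted input off. Each chain has exactly one live leaf.

Below, matching *in order* means giving the highest-ranked applicant the lowest-numbered firm, the next applicant the next firm, and so on. The agents involved share their rankings, so no two of them block, even if some applicants are left over.

*Step 1: the pools.* Let $t$ be the live phase of a chain. Match each chooser to its preferred firm of phase $t$. At each site, match the remaining firms of each type in order to the fillers and probes of that type and phase.

By (2), exactly $K-w+u_s$ choosers of team $s$ take a firm of type 1. After all its fillers are placed, $2w-u_s$ firms of type 1 and $u_s$ firms of type 0 remain. Both numbers lie in $[0,2w]$ because the leaf is clean. Hence every chooser, filler and site firm is matched in phase $t$. Summing over teams, $u$ probes of type 1 and $2W-u$ probes of type 0 are left over.

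*Step 2: the counters.* We declare certain wires *released*. A released wire *arrives* at its head, if it has one, unless it is a probe matched in Step 1. We arrange that every counter has the following property:

> (∗) If $\lambda$ wires arrive at the counter, exactly its first $\lambda$ outgoing wires are released.

Release the wires that are on in the state of Lemma 9. This gives (∗) at all counters outside the leaves. Also release the relay wires entering spent and live leaves. These include all relay wires without a tail, since the first leaf of a chain is never idle. Inside the leaves, proceed as follows.

- In a spent leaf, release every wire. The next leaf is spent or live, so the outgoing relays are released. Every counter is full.
- In an idle leaf, release nothing. The next leaf, if any, is idle. Every counter is empty.
- In a live leaf, release all probes. By Step 1, $u$ of type 1 and $2W-u$ of type 0 arrive. Release the decoder's wires according to its consistent state.

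In the last case, cleanliness gives $f(u)=qg_\ell$. So rail $g_\ell$ is released and the other rail is not, in agreement with Lemma 9. The number of wires arriving at the feeder is

$$
q+(2W-q)+2W=4W.
$$

Thus (∗) requires releasing its probes and none of its outgoing relays. This is what we did, because the next leaf, if any, is idle.

Now consider a counter with $r$ seats and $\lambda$ arrivals. Match its seats in order to the $\lambda$ arriving wires and its $r-\lambda$ unreleased outgoing wires. Released wires without a head stay unmatched.

*Step 3: stability.* First consider a seat and a wire on its list that is not seated at the same counter. If the wire is incoming, it did not arrive. It is then matched at its tail or at a site, and it prefers that partner. If the wire is outgoing, it was released. By (∗), the seat ranks it below everyone seated at the counter. Wires seated at the same counter were matched in order and do not block.

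Next consider a listed pair involving a site firm, in a chain with live phase $t$.

- If the pair belongs to an earlier phase, the firm prefers its partner.
- If it belongs to a later phase, the applicant prefers its partner. For choosers and fillers this follows from the order of phases. A probe of a later phase is unreleased and sits at its tail.
- In phase $t$, each chooser has its better option, and a firm holding a chooser has its best applicant of the phase. The other agents were matched in order.

The matching is therefore stable. Finally, $a^*$ has no head, so it is unmatched exactly when it is released. This happens exactly when $G=1$. ∎

## Appendix E. Proofs of the main results

### E.1 From interim stability to stability

The values of $\mu$ allowed by Assumption 1 form an open set. Choose one with $\mathbb P\{A'-A=\mu\}=0$, where $A'$ is an independent copy of $A$. Put

$$
\rho=\mathbb P\{A'-\mu>A\}.
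$$

Then $\rho\ge\mathbb P\{A<-\mu\}\,\mathbb P\{A'\ge0\}>0$. Also $1-\rho\ge\mathbb P\{A\ge0\}>0$, because $A'-\mu<0$.

Take disjoint copies of $\mathcal M_D$ and any number of extra agents with empty lists. Complete every list by appending the unlisted agents of the other side. In each close pair, put the firm of type 0 first.

Assign decreasing pre-interview utilities along each list. The gap inside a close pair is $\mu$. Every other consecutive gap is $2\Delta+1$, where $|A|\le\Delta$. Shocks can then change only the order within close pairs.

Draw shocks for all pairs in advance, and call the rankings under $U^A$ the *true rankings*. They are almost surely strict. Each close pair is reversed independently with probability $\rho$, and these reversals are the coins.

**Lemma 12.** *Almost surely, for every interview graph $H$ and matching $\Phi\subseteq H$, a pair that blocks $\Phi$ under the true rankings is an interim blocking pair.*

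*Proof.* Let $(a,j)$ block under the true rankings. The firm's comparison is the same under interim utilities. So is the applicant's, unless $j$ and $a$'s partner form a close pair $(j_0,j_1)$. Normalize $a$'s pre-interview utilities for them to $0$ and $-\mu$.

The applicant has interviewed with its partner. If it has also interviewed with $j$, there is nothing to prove. Suppose it has not.

If $j=j_0$, its interim utility is $0$, while the partner's is at most $M-\mu<0$.

If $j=j_1$, then $A_{a,j_0}<A_{a,j_1}-\mu\le M-\mu$. The gap in Assumption 1 forces $A_{a,j_0}<-\mu$, and $-\mu$ is the interim utility of $j$. ∎

Given $\Phi$, make a *guess* for each copy of $\mathcal M_D$. Guess 0 if its applicant $a^*$ is matched to a firm on its original list, and 1 otherwise. Call a copy clean if all its leaves are clean.

**Lemma 13.** *Almost surely, a clean copy whose guess differs from its value of $G$ contains an interim blocking pair.*

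*Proof.* Restrict $\Phi$ to the originally listed pairs of the copy. By Lemma 11, this restriction is not stable in $\mathcal M_D$, so a listed pair blocks it. Unlisted partners rank below all listed ones. The same pair therefore blocks $\Phi$ under the true rankings, and Lemma 12 applies. ∎

### E.2 Proof of Theorem 2

Let $D$ be the least integer with $(1+\gamma/3)^D\ge160d$. For large $d$, this $D$ is large enough for Appendix B.2. By the definitions in Lemmas 7 and 10,

$$
\frac{Q_D}{n_D}=\frac{(1+\gamma/3)^D}{10}\ge16d,
\qquad
n_D=5\bigl(6k(48k)^3\bigr)^D .
$$

Since $k$ and $\gamma$ are absolute constants, there is an absolute $C$ such that $1600\,n_D\le d^C$ for all $d\ge2$.

Given an even $n\ge d^C$, take $R=\lfloor n/(2n_D)\rfloor$ copies of $\mathcal M_D$. Add extra agents until each side has $n/2$, and assign utilities as in Appendix E.1. Since $R\ge n/(4n_D)$,

$$
dn\le RQ_D/4,\qquad R/400\ge n/d^C .
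\tag{4}
$$

A procedure can be simulated with at most one coin query per interview. For each close pair, sample in advance the applicant's two shocks conditional on coin value 0, and separately conditional on coin value 1. When either firm of the pair is interviewed, query the coin and use the corresponding sample. All other shocks are independent of the coins.

Condition on these samples, on the other shocks, and on the procedure's own randomness. What remains is a strategy with at most $dn$ queries whose answers determine the guesses.

By (4), at most $R/4$ copies receive more than $Q_D$ queries. By Lemmas 5 and 7, at least $R/4$ copies leak with probability at most $2^R\delta^{R/4}\le e^{-R}$.

Outside this event, at least $R/2$ copies have a final posterior for $G$ in $[1/4,3/4]$. Given the answers, their guesses are wrong independently, each with probability at least $1/4$. By Lemma 2, fewer than $R/10$ are wrong with probability at most $e^{-R/400}$.

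The copies are unclean independently, each with probability at most $1/100$. By Lemma 2, more than $R/20$ are unclean with probability at most $e^{-R/400}$.

Hence, with probability at least $1-3e^{-R/400}$, at least $R/20$ clean copies have a wrong guess. By Lemma 13, each contains an interim blocking pair, and pairs from different copies are disjoint. The theorem follows from (4). ∎

### E.3 Proof of Theorem 1

Put $c=1/(2C)$ and apply Theorem 2 with $d=n^c$. Then $n/d^C=\sqrt n$, which gives the first statement.

For the second, let $\Phi$ be stable under the true rankings. Interview every matched pair. If an applicant's partner belongs to one of its close pairs, also interview that applicant with the other firm of the pair. Every comparison between an agent's partner and an alternative is now the same under interim utilities and true rankings. So $\Phi$ is perfect interim stable, and each applicant has at most two interviews. ∎

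### E.4 Proof of Remark 3

Take $\mu=1$ and $\Delta=2$. In each close pair $(j_0,j_1)$ of an applicant $a$, set $\sigma_{a,j_0}=2$. Set all other scales to zero. The coins are then independent with $\rho=1/2$.

Lemma 12 still holds. The interim utility of $j_1$ always equals its true utility $-1$, and an uninterviewed $j_0$ has interim utility $0>-1$. Assumption 1 was used nowhere else, so the remaining proofs apply unchanged. ∎
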